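# Learnability Limits of Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d_\sigma$-private shuffler hides the order of the responses within each data owner's group, and is meant to leave coarser trends learnable. We determine how much can be learned in the task that motivated the definition: estimating a prevalence district by district, when every group consists of about $k$ nearest neighbors. For shufflers that do not read the responses, we find the minimax error up to constant factors, for every district size and every fixed dimension. At constant privacy parameters, districts in the plane are learnable exactly when their population is much larger than $k\log^2 k$. The Mallows mechanism of Meehan et al. needs much more than $k\sqrt n$, where $n$ is the total population. On small districts, an optimal shuffler keeps a sparse random sample of the responses near home and mixes the rest uniformly.

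## 1 Introduction

Shuffling cuts the link between a noisy response and its sender. A uniform shuffle also erases every geographic trend. Meehan, Roy Chowdhury, Chaudhuri and Jha [1] proposed $d_\sigma$-privacy as a middle course. Each data owner has a group, and rearranging the responses inside any one group may change the output probabilities by a factor of at most $e^\alpha$. They argue that the groups set a *threshold of learnability*, so that statistics of whole neighborhoods survive. We locate this threshold for their motivating problem.

> **Problem.** A health agency wants the prevalence of a condition in each district of a city. A district has $m$ residents. Each resident sends one randomized bit, and her group consists of her roughly $k$ closest neighbors. The shuffler knows the addresses but cannot read the bits.

If the groups were disjoint and each lay in one district, shuffling them separately would cost the agency nothing. But neighborhoods overlap, so the privacy constraints chain across the city. There are two natural ways to meet them.

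> **Strategy 1.** Blur the location of every response by a comparable amount.

> **Strategy 2.** Reserve a few output positions for each district and fill them with randomly chosen local responses. Mix all other responses uniformly.

The Mallows mechanism of [1] follows **Strategy 1**. **Strategy 2** discards the location of almost every response, so it looks wasteful. A shuffler could also correlate its choices in ways that neither strategy uses. We therefore ask: ***How accurately can local trends be learned from the best possible $d_\sigma$-private shuffle?***

We show that the best shuffle is worth an unshuffled sample of $\rho m$ responses per district, where, up to constant factors,

$$
\rho=\underbrace{\frac1k\min\Big\{\frac{\alpha}{\log k},\Big(\frac{\alpha}{\log k}\Big)^{d}\Big\}}_{\rho_1}
+\underbrace{\min\Big\{1,\frac{\alpha t}{k}\Big\}^{d+2}}_{\rho_2}. \tag{1}
$$

Here $d$ is the dimension and $t=(m/k)^{1/d}$ is the side of a district in group radii. The result holds for $1\le\alpha\le\sqrt k$ and all sufficiently large populations (Sec. 4.1). It has three parts.

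- **Lower bound.** No shuffler and no estimator beats (1), however the permutation is correlated (Thm. 4.1).
- **Optimal mechanisms.** A version of Strategy 2 attains $\rho_1$, and a version of Strategy 1 attains $\rho_2$ (Thms. 4.2 and 4.3). Thus even the logarithms in (1) are exact.
- **Separation.** For every reference permutation, the Mallows mechanism misses the optimal threshold by a polynomial factor (Thm. 5.1).

## 2 Related Work

The closest work is [1]. It analyzes how many indices of a set its mechanism preserves, and it evaluates learnability experimentally. We know of no earlier minimax bound for estimation under $d_\sigma$-privacy.

The shuffle model [2, 3], including recent work on optimal estimation in it [4], takes the permutation to be uniform. Here the law of the permutation is the object being optimized. Imperfect shuffling [5] and ranking differential privacy [6] consider non-uniform permutations. They constrain the effect of one swap or one item, whereas a group rearrangement moves about $k$ responses at once.

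We follow the minimax approach to private estimation of [7]. Our second mechanism adapts Hadamard response [8] and its block-structured form [9]. App. A.8 credits the other techniques that we borrow.

## 3 Background

**Notations.** The dimension $d\ge1$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $\asymp$ for equality up to such constants. Logarithms are natural, and $\mathrm{dist}$ is the $\ell_\infty$ distance.

### 3.1 Local Differential Privacy

A randomizer on $\{\pm1\}$ is $\epsilon$-LDP if its two output laws satisfy $\mathcal M_\pm\le e^\epsilon\mathcal M_\mp$. *Randomized response* maps $x$ to a sign with mean $\kappa x$, where $\kappa=\tanh(\epsilon/2)$.

Every $\epsilon$-LDP randomizer is a post-processing of randomized response [10]. Indeed, on seeing the sign $\pm1$, one can sample from $(e^\epsilon\mathcal M_\pm-\mathcal M_\mp)/(e^\epsilon-1)$.

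### 3.2 $d_\sigma$-privacy

Let $V$ be the set of $n$ owners, with groups $G_i\subseteq V$. We call the output positions *slots*. A *shuffler* is a distribution $\mu$ on bijections $\sigma:[n]\to V$. It draws $\sigma$ independently of the responses $\mathbf y$ and releases $z_j=y_{\sigma(j)}$ for $j\in[n]$.

**Definition 3.1.** A shuffler is *$\alpha$-private* if, for every $\sigma$ and every permutation $\tau$ supported in a single group,

$$\mu(\tau\sigma)\le e^\alpha\mu(\sigma). \tag{2}$$

This is $(\alpha,\mathcal G)$-$d_\sigma$-privacy [1, Def. 4.3], required for every response alphabet. Distinct responses force (2), and summing (2) gives the guarantee for all other sequences. The mechanism of [1] is likewise data independent, and its guarantee is stated for arbitrary alphabets.

### 3.3 Mallows Mechanism

The mechanism of [1] lists the owners in a reference order. The *width* $\omega$ is the largest difference in rank between two members of one group. With the Kendall distance, the mechanism rearranges the list by a permutation drawn with probability proportional to $e^{-\theta\cdot\#\text{inversions}}$, where $\theta=2\alpha/(\omega(\omega+1))$.

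## 4 Data Learnability and Shuffling

We first define the estimation problem. We then state the lower bound and give the two mechanisms that match it.

### 4.1 Problem Setting

The owners form the grid $V=[L]^d$, so $n=L^d$. As in [1], the groups come from a distance threshold, here an integer $r\ge3$:

$$G_i=\{j\in V:\mathrm{dist}(i,j)\le r\}.$$

Put $k=r^d$, so that $k\le|G_i|\le3^dk$. For an integer $t\ge1$ we use three nested partitions of $V$ into cubes:

- *blocks*, of side $r$;
- *districts*, of side $tr$, each with $m=t^dk$ owners;
- *cells*, of side $2tr$.

Write $\lambda=\alpha/k$ and $\beta=\alpha/\log k$. Then $\rho_1=\min\{\beta,\beta^d\}/k$ and $\rho_2=\min\{1,\lambda t\}^{d+2}$. Throughout, we assume

$$1\le\alpha\le\sqrt k,\qquad 2tr\mid L,\qquad L\ge4r/\lambda. \tag{3}$$

Each district $D$ has an unknown parameter $\phi_D\in[-1,1]$. The private inputs $x_i\in\{\pm1\}$ are independent, with mean $\phi_D$ for $i\in D$. All owners apply the same $\epsilon$-LDP randomizer $\mathcal M$, and the analyst sees the shuffled sequence $\mathbf z$.

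**Definition 4.1.** The *error* of a shuffler is

$$\mathrm{Err}(\mu)=\inf_{\mathcal M,\hat\phi}\ \sup_\phi\ \frac mn\sum_D\mathbb E\big(\hat\phi_D(\mathbf z)-\phi_D\big)^2 .$$

Let $\mathrm{Err}^*$ be its infimum over all $\alpha$-private shufflers.

### 4.2 Lower Bound

**Theorem 4.1.** *For every $\epsilon>0$, every $\alpha$-private shuffler satisfies*

$$\mathrm{Err}(\mu)\ge c\min\Big\{1,\frac1{\kappa^2\rho m}\Big\}.$$

The proof is in Apps. A.2–A.4.

**Key Insight.** A chain of group rearrangements works like a vehicle with $k$ seats. It costs $\alpha$ per step, however many responses it carries. After a fixed cost of $O(\lambda n)$ for touring the grid, one more response costs only $O(\lambda)$ per step. So every private shuffler is within relative entropy $O(\lambda n)$ of one that blurs all responses over $1/\lambda$ blocks. Such a blur yields $\rho_2$.

The relative entropy can be spent on keeping some responses near home, at a price of about $\log k$ each. This yields $\rho_1$. When these responses are sparse, the vehicle can skip most blocks, which explains the exponent $d$ in $\rho_1$.

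### 4.3 Learnability Implications

Together with the mechanisms of Sec. 4.4, Thm. 4.1 gives

$$\mathrm{Err}^*\asymp\min\Big\{1,\frac1{\kappa^2\rho m}\Big\}.$$

Fix $\epsilon$, and let the other parameters vary subject to (3).

- **Threshold of learnability.** $\mathrm{Err}^*\to0$ if and only if $\rho_1m\to\infty$, that is,
$$m\gg k\max\Big\{\frac{\log k}\alpha,\Big(\frac{\log k}\alpha\Big)^d\Big\}.$$
Indeed, if $\rho_1m$ is bounded then $t=O(\log k)$, so $\rho_2m\le k^{-d/2}t^{2d+2}$ is bounded too.
- **Group-level statistics.** Districts comparable in size to a group are learnable if and only if $\alpha/\log k\to\infty$. This is the price of the neighborhood-level learning envisaged in [1, Sec. 4.3].
- **Change of strategy.** Up to logarithmic factors, $\rho_1$ dominates until $t=(k/\alpha)^{(d+1)/(d+2)}$, and $\rho_2$ dominates afterwards. The accuracy of unshuffled data is recovered only when $t$ reaches order $k/\alpha$.

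**Note.** The lower bound concerns shufflers in the sense of Def. 3.1. We make no claim for mechanisms that are private only on one small alphabet. A curator who reads the responses can do better (App. A.7).

### 4.4 Optimal Shuffling Mechanisms

Both mechanisms use a coarser partition. Let $\zeta=\lceil1/(\lambda t)\rceil$ and $N=\zeta^d$. By (3), each axis is at least $\zeta$ cells long. Cut each axis into runs of between $\zeta$ and $2\zeta$ cells, and call the products of runs *zones*. The *home* of a response is the location of its owner.

> **Pooling step.** Independently, the response with home $i$ joins the *pool* of zone $Z$ with probability
> $$\pi_i(Z)\propto\exp\Big(-\frac{\lambda\,\mathrm{dist}(i,Z)}{8\cdot3^d\,r}\Big).$$

For the first mechanism, put $A=(3d+3)\log k$ and $b=\alpha/(24\cdot3^dA)$. If $b\ge1$, let $R=1$ and $q=\lfloor b\rfloor$. Otherwise let $q=1$, and let $R$ be the least odd integer with $R\ge1/b$.

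> **Algorithm 1: Sampling shuffle**
> 1. In each district, fix $\lfloor t/R\rfloor^d$ disjoint *tiles*, each a cube of $R^d$ blocks. The central block of a tile is its *core*. Reserve $q$ slots for each tile.
> 2. Run the pooling step.
> 3. Process the reserved slots in a fixed order. Each slot draws an unused response from the pool of the zone containing its tile, if one remains. A response with home $i$ is drawn with probability proportional to
> $$w(i)=\exp\Big(A\Big(1-\frac{\mathrm{dist}(i,\text{core})}{1+(R-1)r/2}\Big)_+\Big).$$
> 4. Arrange the unused responses uniformly at random in the empty slots.

The weight $w$ equals $e^A$ on the core and $1$ outside the tile. A group rearrangement therefore affects the draws of only a few slots.

**Theorem 4.2.** *Alg. 1 is $\alpha$-private. If $\lambda t\le1$, its error is at most $C/(\kappa^2\rho_1m)$.*

For the second mechanism, let $H$ be the power of two with $4^dN<H\le2\cdot4^dN$. Give the districts of each zone distinct non-constant rows $h_D\in\{\pm1\}^H$ of the Sylvester Hadamard matrix. These rows are orthogonal and each sums to zero. For $i$ in district $D$, put

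$$\psi(i)=\frac{\mathrm{dist}(i,\mathbb Z^d\setminus D)}{tr},\qquad f_{Z,u}(i)=\psi(i)\,h_D(u)\,\mathbf 1[i\in Z],\qquad\gamma=\frac{\min\{1,\lambda t\}}{16\cdot3^d}.$$

> **Algorithm 2: Hadamard shuffle**
> 1. For each zone $Z$ and each $u\in[H]$, reserve a *bin* $(Z,u)$ of $m_0=\lfloor m/2^{d+2}\rfloor$ slots.
> 2. Run the pooling step. Activate each response independently with a small constant probability $c_0$.
> 3. An active response with home $i$ and pool $Z$ applies to bin $(Z,u)$ with probability $(1+\gamma f_{Z,u}(i))/H$.
> 4. Each bin admits its applicants in uniformly random order until it is full.
> 5. Arrange the remaining responses uniformly at random in the empty slots.

**Theorem 4.3.** *Alg. 2 is $\alpha$-private, and its error is at most $C/(\kappa^2\rho_2m)$.*

The proofs are in App. A.5. Both algorithms run in polynomial time and are used with clipped linear estimators. If $\lambda t>1$ then $\rho_2=1\ge\rho_1$, and the estimate $0$ always has error at most $1$. So the better of the two algorithms always matches Thm. 4.1.

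## 5 Evaluation

Our comparison with the Mallows mechanism is analytic, and we have not optimized constants. We ask two questions.

**Q1.** Can a better reference permutation or a better estimator make the Mallows mechanism optimal?

**Q2.** How much smaller are the districts that an optimal shuffler can resolve?

### 5.1 Results

**Q1.** Neither can. The following bound is proved in App. A.6.

**Theorem 5.1.** *For every reference order, the mechanism of Sec. 3.3 has error at least $c\min\{1,1/(\kappa^2\rho_{\rm M}m)\}$, where*

$$\rho_{\rm M}=\min\{1,\lambda t\}^3\ \text{ if }d=1,\qquad\rho_{\rm M}=\lambda^2m/n\ \text{ if }d\ge2 .$$

**Q2.** For constant $\alpha$ and $\epsilon$, the conditions for vanishing error are as follows.

| | Line ($d=1$) | Plane ($d=2$) |
|---|---|---|
| Mallows mechanism (necessary) | $m\gg k^{3/2}$ | $m\gg k\sqrt n$ |
| Optimal shuffler (necessary and sufficient) | $m\gg k\log k$ | $m\gg k\log^2k$ |

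In the plane, the Mallows mechanism has error at least $c$ on districts of any fixed size once the city is large enough. The optimal rate does not depend on the size of the city.

## 6 Conclusion

We have determined the minimax error for learning local prevalence from a $d_\sigma$-private shuffle with distance-threshold groups on a grid. Two simple mechanisms attain it between them, and no other shuffler improves on them by more than a constant factor.

## A Appendix

### A.1 Properties of Zones

A zone has between $N$ and $2^dN$ cells. It therefore has at most $4^dN$ districts, and

$$|Z|\asymp Nm,\qquad 1/N\asymp\min\{1,\lambda t\}^d .$$

Its sides are between $2t\zeta$ and $4t\zeta$ blocks long. We always have $2t\zeta\ge2/\lambda$. If $\lambda t\le1$, we also have $4t\zeta\le8/\lambda$.

The zones form a grid. Two zones at index distance $u\ge1$ are at distance at least $2(u-1)r/\lambda$. Hence, for every $Z$,

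$$\sum_{Z'}\exp\Big(-\frac{\lambda\,\mathrm{dist}(Z,Z')}{8\cdot3^dr}\Big)\le C .$$

The normalizer of $\pi_i$ thus lies in $[1,C]$, and

$$\pi_i(Z)\ge c\ \text{ for }i\in Z,\qquad\sum_{i\in V}\pi_i(Z)\le CNm. \tag{4}$$

### A.2 Routing with Group Rearrangements

A *move* is a permutation supported in the union of two blocks that share a face. Such a union lies inside a group. Let $|\tau|$ be the least number of moves whose product is $\tau$. Iterating (2) gives

$$\mu(\tau\sigma)\le e^{\alpha|\tau|}\mu(\sigma). \tag{5}$$

In particular, a private shuffler has full support. A *walk* is a sequence of blocks in which consecutive blocks share a face. In this subsection, sides of boxes are measured in blocks.

**Lemma 1.** *Let $\ell$ be an integer, and let $Q$ be a box of blocks with all sides in $[\ell/2,\ell]$. Let $\tau$ be supported in $Q$, with $|\mathrm{supp}\,\tau|=j$. Then*

*(a) $|\tau|\le C(\ell^d+j\ell/k)$;*

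*(b) $|\tau|\le C(\ell^dR^{1-d}+jR+j\ell/k)$ for every integer $1\le R\le\ell$.*

*Proof.* **Step 1: one load.** Suppose that a walk of $w$ blocks covers a set $S$ of at most $k$ owners. We claim that every permutation $\tau'$ of $S$ has $|\tau'|\le2w$.

Put a token on each point of $S$. At each step of the walk, use one move to bring all tokens in the current block and the next block into the next block. The product $g$ of these $w-1$ moves maps $S$ into one block. So $g\tau'g^{-1}$ is a move, which proves the claim.

**Step 2: exchanging two sets.** Let $S$ and $S'$ be disjoint sets of size $j'$. Suppose that both are covered by a walk of $w$ blocks inside a box with sides at most $\ell'$. We claim that some involution $\iota$ with support $S\cup S'$ exchanges them and satisfies

$$|\iota|\le C(w+\ell'+j'\ell'/k). \tag{6}$$

Order each set by the time at which the walk first reaches its points. Cut each into consecutive batches of size $\lfloor k/2\rfloor$, the last possibly smaller. Two corresponding batches are covered by two segments of the walk, which can be joined in at most $d\ell'$ steps. Exchange these batches by Step 1. There are at most $1+3j'/k$ pairs of batches, and the segments used for each set overlap only at their endpoints. Summing gives (6).

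**Step 3: a full box.** We claim that every permutation of a box with sides at most $\ell'$ has length at most $C\ell'^{\,d+1}$.

Halve the box along one axis, as evenly as the blocks allow. Equally many points must cross the cut in each direction. Exchange them by Step 2, using a walk through all the blocks. The cost is at most $C$ times the number of blocks times the longest side. The permutation that remains preserves both halves.

Recurse, cycling through the axes and skipping sides of length one. In cycle $s=0,1,\dots$ all sides are at most $2\ell'2^{-s}$, so that cycle costs at most $C\ell'^{\,d}\cdot\ell'2^{-s}$. Summing over $s$ proves the claim.

**Step 4: compaction.** Assume $j\ge1$. Let $Q'$ be the intersection of $Q$ with a cube of side $\ell'$ at one corner, where $\ell'\le\ell$ is minimal such that $Q'$ has at least $j$ owners. Minimality gives $k((\ell'-1)/2)^d<j$, so $\ell'^{\,d}\le C(1+j/k)$.

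Use Step 2 to exchange $S=\mathrm{supp}\,\tau\setminus Q'$ with an equally large set $S'\subseteq Q'\setminus\mathrm{supp}\,\tau$. Then $\iota\tau\iota$ is supported in $Q'$. By Step 3,

$$|\tau|\le2|\iota|+C\ell'^{\,d+1}\le C(w+\ell+j\ell/k),$$

where $w$ is the length of any walk in $Q$ covering $S\cup S'$.

A walk through all of $Q$ has $w\le\ell^d$, which gives (a). For (b), cut $Q$ into at most $(2\ell/R)^d$ boxes with sides at most $R$, and visit them in snake order. Spend at most $CR$ steps on each box and on each point of $S\cup S'$. Then $w\le C(\ell^dR^{1-d}+jR)$. Since $\ell\le\ell^dR^{1-d}$, (b) follows. ∎

Call $\mu$ *$(K,a)$-smooth* on a partition of $V$ if there is a shuffler $\nu$ of full support such that

- $\mathrm{KL}(\mu\|\nu)\le K$, and
- $\nu(\tau\sigma)\le e^a\nu(\sigma)$ for every $\sigma$ and every transposition $\tau$ within a part.

**Lemma 2.** *Let $\mu$ be $\alpha$-private and let $\lambda t\le1$. Then $\mu$ is*

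*(i) $(C\lambda n,\ C\lambda t)$-smooth on the cells;*

*(ii) $(C\lambda n,\ C)$-smooth on the zones;*

*(iii) $(C\lambda nR^{1-d},\ C\alpha R)$-smooth on the zones, for every integer $1\le R\le\zeta$.*

*Proof.* Let $\Gamma$ be the group of permutations that preserve each part. Apply Lemma 1 to each part, with $\ell=2t$ for cells and $\ell=4t\zeta\le8/\lambda$ for zones. Use (a) for (i) and (ii), and (b) for (iii). There are at most $Cn/(k\ell^d)$ parts. Summing over them gives, for the stated pair $(K,a)$,

$$\alpha|\tau|\le K+\tfrac a2|\mathrm{supp}\,\tau|\qquad\text{for all }\tau\in\Gamma .$$

Define

$$F(\sigma)=\max_{\tau\in\Gamma}\big[\log\mu(\tau\sigma)-\tfrac a2|\mathrm{supp}\,\tau|\big],$$

and let $\nu\propto e^F$. By (5), $\log\mu\le F\le\log\mu+K$. So the normalizer of $\nu$ is at most $e^K$, and $\mu\le e^K\nu$. This gives the first property.

Multiplying $\tau$ by a transposition changes its support size by at most $2$. A transposition in $\Gamma$ therefore changes $F$ by at most $a$, which gives the second property. ∎

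### A.3 Information in a Shuffled Sequence

Draw $\sigma\sim\mu$, and independently draw a uniformly random ordering $J=(J_1,\dots,J_n)$ of the slots. Put $v_s=\sigma(J_s)$ and $U_s=\{v_s,\dots,v_n\}$. Let $P_s$ be the conditional law of $v_s$ given all of $J$ and $v_1,\dots,v_{s-1}$.

Split each cell in half along the first axis. Let $\chi$ be $+1$ on one half and $-1$ on the other, so that $\chi$ is constant on districts. For a cell $B$ with $P_s(B)>0$, let $g_s(B)$ be the mean of $\chi$ under $P_s(\cdot\mid B)$. Let $B_s$ be the cell containing $v_s$, and abbreviate $p_s=P_s(B_s)$ and $g_s=g_s(B_s)$. Define

$$\Phi=\sum_{s\le n/2}\mathbb E\sum_B\Big(\sum_{i\in B}P_s(i)\chi(i)\Big)^2=\sum_{s\le n/2}\mathbb E\,[p_sg_s^2].$$

**Lemma 3.** *If $\Phi\le Cn(\rho'+1/m)$, then $\mathrm{Err}(\mu)\ge c\min\{1,1/(\kappa^2\rho'm)\}$.*

*Proof.* A post-processing applied identically to all responses commutes with shuffling. By Sec. 3.1, we may therefore take $\mathcal M$ to be randomized response.

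Let $0<\delta\le1/4$, and draw independent fair signs $\xi_B$, one for each cell. Give owner $i\in B$ the mean $\delta f(i)$, where $f(i)=\xi_B\chi(i)$. This defines a prior on $\phi$. Given $(\xi,\sigma)$, the $z_j$ are independent signs with means $\kappa\delta f(\sigma(j))$.

We can generate the same $\mathbf z$ in another way. Given $(\xi,\sigma,J)$, draw independent signs $z'_s$ with means $4\kappa\delta f(v_s)$. Independently draw $n'\sim\mathrm{Bin}(n,1/4)$. Put $z'_s$ in slot $J_s$ for $s\le n'$, and put fair signs in the other slots. Each slot then receives a biased sign independently with probability $1/4$, so the law is correct. By data processing and the chain rule,

$$I(\xi;\mathbf z)\le\sum_s\Pr[n'\ge s]\;I(\xi;z'_s\mid J,z'_{<s}).$$

The relative entropy of a sign with mean $u$ from a fair sign lies in $[u^2/2,u^2]$. Using this, and then Jensen's inequality,

$$
\begin{aligned}
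I(\xi;z'_s\mid J,z'_{<s})&\le\mathbb E\big(\mathbb E[z'_s\mid\xi,J,z'_{<s}]\big)^2\\
&\le\mathbb E\big(\mathbb E[z'_s\mid\xi,J,z'_{<s},v_{<s}]\big)^2\\
&=16\kappa^2\delta^2\,\mathbb E\Big(\sum_B\xi_B\sum_{i\in B}P_s(i)\chi(i)\Big)^2\\
&=16\kappa^2\delta^2\,\mathbb E[p_sg_s^2].
\end{aligned}
$$

The third line holds because $v_s$ is independent of $(\xi,z'_{<s})$ given $(J,v_{<s})$. The fourth holds because $\xi$ is independent of $P_s$.

By Hoeffding's inequality, $\sum_{s>n/2}\Pr[n'\ge s]\le ne^{-n/8}\le3$. Hence

$$I(\xi;\mathbf z)\le16\kappa^2\delta^2(\Phi+3)\le C\kappa^2\delta^2(\rho'm+1)\,\frac nm .$$

Take $\delta^2=c\min\{1,1/(\kappa^2\rho'm)\}$, with $c$ so small that this is at most a quarter of the number of cells. Since the $\xi_B$ are independent,

$$\sum_B\mathbb E\big(\mathbb E[\xi_B\mid\mathbf z]\big)^2\le2\sum_BI(\xi_B;\mathbf z)\le2I(\xi;\mathbf z).$$

So the expected posterior variance of $\xi_B$, averaged over cells, is at least $1/2$. The Bayes error is therefore at least $\delta^2/2$. ∎

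From here on, sums over $s$ range over $s\le n/2$.

**Lemma 4.**

*(a) If $\mu$ is $(K,a)$-smooth on the cells, then $\sum_s\mathbb Eg_s^2\le C(K+a^2n+n/m)$.*

*(b) Suppose $\mu$ is $(K,a)$-smooth on a partition whose parts are unions of at least $N'$ cells. Then, for every $\Lambda\ge e^2$,*

$$\sum_s\Pr\Big[p_s\ge\frac{4\Lambda e^a}{N'}\Big]\le\frac{2K}{\log\Lambda}+\frac{2n}m .$$

*Proof.* Let $\tilde P_s$ be the conditional law of $v_s$ under $\nu$, evaluated at the same $J$ and $v_{<s}$. All expectations remain under $\mu$. The chain rule gives

$$\sum_s\mathbb E\,\mathrm{KL}(P_s\|\tilde P_s)\le K. \tag{7}$$

Transposing two points of $U_s$ leaves $v_{<s}$ unchanged. Hence

$$\tilde P_s(i)\le e^a\tilde P_s(i')\quad\text{for }i,i'\in U_s\text{ in the same part}. \tag{8}$$

Whatever $\mu$ is, $(v_1,\dots,v_n)$ is a uniformly random ordering of $V$. So, given $v_s$ alone, $U_s\setminus\{v_s\}$ is a uniformly random subset of $V\setminus\{v_s\}$ of size $n-s\ge n/2$.

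Call a part $T$ *stocked* if $|U_s\cap T|\ge|T|/4$. For the part containing $v_s$, this count has mean at least $|T|/2$ and variance at most $|T|/4$. Chebyshev's inequality gives

$$\Pr[\text{the part containing }v_s\text{ is not stocked}]\le4/m. \tag{9}$$

(a) Let $\tilde g_s$ be the mean of $\chi$ under $\tilde P_s(\cdot\mid B_s)$. Let $\bar\chi_s$ be its unweighted mean on $U_s\cap B_s$. We bound the three terms in $g_s=(g_s-\tilde g_s)+(\tilde g_s-\bar\chi_s)+\bar\chi_s$.

First, Pinsker's inequality within each cell and the chain rule give $\mathbb E(g_s-\tilde g_s)^2\le2\,\mathbb E\,\mathrm{KL}(P_s\|\tilde P_s)$.

Second, (8) gives $|\tilde g_s-\bar\chi_s|\le\min\{2,e^a-1\}\le2a$.

Third, given $v_s$, the sum of $\chi$ over $U_s\cap B_s$ has mean in $[-1,1]$ and variance at most $|B_s|/2$. Together with (9), this gives $\mathbb E\bar\chi_s^2\le C/m$.

Summing over $s$ and using (7) proves (a).

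(b) If $B$ is a cell in a stocked part $T$, then (8) gives

$$\tilde P_s(B)\le e^a|B|/|U_s\cap T|\le4e^a/N'.$$

By data processing,

$$\mathrm{KL}(P_s\|\tilde P_s)\ge\sum_B\Big[P_s(B)\log\frac{P_s(B)}{\tilde P_s(B)}-P_s(B)+\tilde P_s(B)\Big].$$

Every summand is nonnegative. If $B$ lies in a stocked part and $P_s(B)\ge4\Lambda e^a/N'$, its summand is at least $P_s(B)(\log\Lambda-1)\ge\frac12P_s(B)\log\Lambda$. So $v_s$ lands in such a cell with probability at most $2\,\mathbb E\,\mathrm{KL}(P_s\|\tilde P_s)/\log\Lambda$. Now apply (7) and (9). ∎

### A.4 Proof of Thm. 4.1

By Lemma 3, it suffices to show that

$$\Phi\le Cn(\rho+1/m). \tag{10}$$

We always have $\Phi\le n$ and $\rho\ge k^{-d-2}$. So we may assume that $\lambda t\le1$ and that $k$ exceeds a large constant.

Lemmas 2(i) and 4(a) give

$$\sum_s\mathbb Eg_s^2\le Cn\big(\lambda+(\lambda t)^2+1/m\big). \tag{11}$$

Lemmas 2(ii) and 4(b), with $\Lambda=e^2$, give a constant $C_1$ such that

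$$\sum_s\Pr[p_s\ge C_1/N]\le Cn(\lambda+1/m). \tag{12}$$

**Case I: $(\lambda t)^{d+2}\ge\lambda$.** We have

$$p_sg_s^2\le\frac{C_1}Ng_s^2+\mathbf 1[p_s\ge C_1/N]. \tag{13}$$

Since $1/N\le(\lambda t)^d\le1$, inequalities (11) and (12) give $\Phi\le Cn(\lambda+(\lambda t)^{d+2}+1/m)$. This implies (10).

**Case II: $(\lambda t)^{d+2}<\lambda$.** Here $N\ge(\lambda t)^{-d}\ge\lambda^{-d/(d+2)}\ge k^{1/6}$. We claim that

$$\sum_s\Pr[p_s\ge N^{-1/2}]\le Cn(\rho_1+1/m). \tag{14}$$

Suppose $\mu$ is $(K,a)$-smooth on the zones with $a\le\frac14\log N$. Apply Lemma 4(b) with $\Lambda=\sqrt N/(4e^a)\ge N^{1/4}/4$. It bounds the left side of (14) by

$$CK/\log k+2n/m. \tag{15}$$

Let $c_1$ be a small constant. If $\beta>c_1$, use Lemma 2(ii). Then $K/\log k\le Cn\beta/k\le Cn\rho_1$.

If $\beta\le c_1$, use Lemma 2(iii) with $R=\lfloor c_1/\beta\rfloor$. This is allowed because $1\le R\le\log k\le k^{1/(6d)}\le\zeta$. We have $a=C\alpha R\le Cc_1\log k\le\frac14\log N$ when $c_1$ is small enough. Moreover,

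$$K/\log k\le Cn\beta R^{1-d}/k\le Cn\beta^d/k=Cn\rho_1 .$$

In both cases (15) proves (14).

Finally, distinguishing three ranges of $p_s$ gives

$$p_sg_s^2\le\frac{C_1}Ng_s^2+\frac1{\sqrt N}\mathbf 1[p_s\ge C_1/N]+\mathbf 1[p_s\ge N^{-1/2}].$$

By (11), (12) and (14),

$$\Phi\le Cn\big(\rho_2+\lambda N^{-1/2}+\rho_1+1/m\big).$$

Since $\alpha\ge1$ and $\log k\ge1$, we have $\rho_1\ge\lambda/\log^dk$. So $\lambda N^{-1/2}\le\lambda k^{-1/12}\le C\rho_1$, and (10) follows. ∎

### A.5 Proofs of Thms. 4.2 and 4.3

**Privacy.** Regard the responses as distinct named objects. Both algorithms use only their homes and treat the names symmetrically. Thus (2) says that rearranging the homes within one group $G$ changes the probability of each final arrangement of names by a factor of at most $e^\alpha$. It suffices to prove this for each full transcript of random choices, recorded by name.

At most $3^dk$ homes change, each by distance at most $2r$. The uniform choices and the activations do not depend on homes.

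*Pooling.* For an affected response, each exponent changes by at most $\lambda/(4\cdot3^d)$. After normalizing, its log-probability changes by at most twice that. The total is at most $\alpha/2$.

*Alg. 1, Step 3.* Condition on the earlier choices, which determine the available responses. If the slot's tile misses $G$, no weight changes. Otherwise each log-weight changes by at most

$$A\min\Big\{1,\frac{2r}{1+(R-1)r/2}\Big\}\le\frac{6A}R ,$$

so the log-probability of the draw changes by at most $12A/R$. The group meets at most $3^d$ blocks, and hence at most $3^d$ tiles. Since $q/R\le b$, the total is at most $12\cdot3^dAb=\alpha/2$.

*Alg. 2, Step 3.* Let $\mathrm{dist}(i,i')\le2r$. If $i$ and $i'$ share a district, then $|\psi(i)-\psi(i')|\le2/t$. Otherwise both $\psi(i)$ and $\psi(i')$ are at most $2/t$. In either case $|f_{Z,u}(i)-f_{Z,u}(i')|\le4/t$. As $|\gamma f_{Z,u}|\le1/2$, each log-probability changes by at most $8\gamma/t\le\lambda/(2\cdot3^d)$. The total is at most $\alpha/2$.

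So both algorithms are $\alpha$-private. For accuracy we use randomized response, and we clip every estimate to $[-1,1]$.

**Accuracy of Alg. 1.** Note that $b\asymp\beta$, and that $R\le3/b$ when $b<1$. If $R>t$, then $\rho_1m\le t^d\beta^d\le C$, and the estimate $0$ suffices. Otherwise each district has

$$m'=q\lfloor t/R\rfloor^d\ge c\,\rho_1m$$

reserved slots. Let $\hat\phi_D$ be their average divided by $\kappa$.

Let $Z$ be the zone containing $D$. Since $\lambda t\le1$, we have $|Z|\le8^dk^{d+1}$. The zone has at most $|Z|$ reserved slots, because $q\le\sqrt k$. Say that a slot *misses* if Step 3 does not give it a response from its own tile.

A core has $k$ owners. By (4) and a Chernoff bound, with probability at least $1-C|Z|e^{-ck}$ every core in $Z$ sends at least $q$ responses to the pool of $Z$. Condition on such a pool.

If no earlier slot of $Z$ has missed, then a response from the current slot's core is still available, and it has weight $e^A$. Every response from outside the tile has weight $1$. So the current slot misses with probability at most $e^{-A}$ times the size of the pool. By (4), the probability of any miss in $Z$ is at most

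$$C|Z|e^{-ck}+C|Z|^2e^{-A}\le Ck^{-d-1}\le C/m'.$$

If there is no miss, the $m'$ slots hold the responses of distinct owners of $D$, chosen independently of $\mathbf y$. Therefore

$$\mathbb E(\hat\phi_D-\phi_D)^2\le\frac1{\kappa^2m'}+\frac C{m'}\le\frac C{\kappa^2\rho_1m}.$$

**Accuracy of Alg. 2.** We may assume $m\ge2^{d+3}$, since otherwise the estimate $0$ suffices. There are at most $n/(2^dNm)$ zones, and so at most $2^{d+1}n/m$ bins. Thus at least $n/2$ slots lie outside all bins. Let $\bar z$ be their average. For $D\subseteq Z$, put

$$W=c_0\gamma\sum_{i\in D}\pi_i(Z)\psi(i),\qquad Y_D=\bar z+\frac1W\sum_uh_D(u)\sum_{j\in\text{bin }(Z,u)}z_j,$$

and let $\hat\phi_D=Y_D/\kappa$. At least $2^{-d}m$ owners of $D$ have $\psi\ge1/4$. So (4) gives $W\ge c\gamma m$.

By (4), a bin expects at most $Cc_0Nm/H$ applicants. This is at most $m_0/2$ when $c_0$ is small enough. By a Chernoff bound, some bin of $Z$ overflows with probability at most $He^{-m_0/6}\le CN/m$.

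Let $X_i=h_D(u)$ if owner $i$ applies to a bin $(Z,u)$, and let $X_i=0$ otherwise. The $X_i$ are independent of each other and of $\mathbf y$. The Hadamard rows are orthogonal and sum to zero, so

$$\mathbb EX_i=c_0\gamma\,\pi_i(Z)\,\psi(i)\,\mathbf 1[i\in D].$$

Hence $\sum_iX_i$ has mean $W$, and $\sum_iX_iy_i$ has mean $W\kappa\phi_D$. By (4), both sums have variance at most $\sum_i\mathbb EX_i^2\le CNm$.

Condition on $\mathbf y$ and on Steps 2–4, and suppose that no bin of $Z$ overflows. Let $\bar y\in[-1,1]$ be the average of the responses left for Step 5. Since $\sum_uh_D(u)m_0=0$, the conditional mean of $Y_D-\kappa\phi_D$ is

$$\frac1W\Big(\sum_iX_iy_i-W\kappa\phi_D\Big)-\frac{\bar y}W\Big(\sum_iX_i-W\Big).$$

This expression has second moment at most $CNm/W^2$.

It remains to bound the conditional variance. Suppose $n_0\ge2$ numbers $y_i\in[-1,1]$ are arranged uniformly at random. A linear statistic with coefficients $e_j$ then has variance

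$$\frac1{n_0-1}\sum_j(e_j-\bar e)^2\sum_i(y_i-\bar y)^2\le2\sum_je_j^2 .$$

So the conditional variance of $Y_D$ is at most $4/n+2Hm_0/W^2$. Adding the overflow, mean and variance terms,

$$\mathbb E(\hat\phi_D-\phi_D)^2\le\frac{CN}{\kappa^2\gamma^2m}\le\frac C{\kappa^2\rho_2m}.\qquad∎$$

### A.6 Proof of Thm. 5.1

Transposing two owners whose reference ranks differ by $\Delta$ changes the number of inversions by at most $2\Delta$. So it changes $\log\mu$ by at most $2\theta\Delta\le4\alpha\Delta/\omega^2$.

For an integer $u$, two owners at distance at most $ur$ are joined by a chain of at most $u$ steps, each inside a group. Their ranks therefore satisfy $\Delta\le u\omega$.

**Case I: $d=1$.** If $\lambda t>1$, use $\Phi\le n$. Otherwise note that $\omega\ge r=k$. Transposing owners at distance at most $ur$ thus changes $\log\mu$ by at most $4\lambda u$. Taking $\nu=\mu$, the shuffler is $(0,8\lambda t)$-smooth on the cells and $(0,32)$-smooth on the zones. Lemma 4 and the splitting (13) give

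$$\Phi\le Cn\big((\lambda t)^3+1/m\big).$$

**Case II: $d\ge2$.** The first and last owners in the reference order are at distance less than $L$. So $n-1\le\omega L/r$, and hence $\omega\ge nr/(2L)$. Every transposition then changes $\log\mu$ by at most

$$\frac{4\alpha n}{\omega^2}\le\frac{16\alpha}{r^2L^{d-2}}\le16\lambda .$$

The shuffler is thus $(0,16\lambda)$-smooth both on the cells and on the one-part partition $\{V\}$, which has $N'=n/(2^dm)$ cells. Lemma 4 and the splitting (13), with $N'$ in place of $N$, give

$$\Phi\le Cn\big(\lambda^2m/n+1/m\big).$$

In both cases Lemma 3 completes the proof. ∎

### A.7 Scope of the Lower Bound

**Side messages do not help.** Suppose the shuffler also publishes a discrete message, drawn jointly with $\sigma$ and independently of $\mathbf y$. Examples are a random seed or a noisy address for each slot. If the joint release is private, then the law of $\sigma$ given the message satisfies (2). The prior used for Thm. 4.1 does not depend on the shuffler. The bound on the Bayes error therefore holds for every value of the message, and hence on average.

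**Reading the responses does help.** Consider the vector $\big(\sum_{i\in D}\psi(i)y_i\big)_D$ for binary responses. By the bounds on $\psi$ in App. A.5, a group rearrangement changes it by at most $4\cdot3^dk/t$ in $\ell_1$. A curator can therefore release it privately by adding Laplace noise of scale $4\cdot3^dk/(\alpha t)$. The resulting error is at most

$$C\kappa^{-2}\big(1/m+\alpha^{-2}t^{-2d-2}\big).$$

For $t=1$, $\alpha=\sqrt k$ and fixed $\epsilon$, this is $O(1/k)$. Every shuffler has error $\Omega(\log k/\sqrt k)$ at the same parameters.

### A.8 Additional Related Work

The draws in Alg. 1 are instances of the exponential mechanism [11], and the pooling step is a form of geo-indistinguishable location noise [12]. Alg. 2 uses the blockwise Hadamard coding of [8, 9]. We taper it at district boundaries and realize it as a permutation.

Chaining the privacy constraint as in (5) is standard in lower bounds for pure differential privacy [13]. Lemma 1 combines tour partitioning from vehicle routing [14], the classical bound on tours through points in a cube [15], and a full-box bound of the kind known from mesh sorting [16]. The function $F$ in Lemma 2 is McShane's Lipschitz envelope [17], a device used for private algorithms in [18]. Revealing slots in random order in App. A.3 follows the pinning arguments of [19, 20].
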